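\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sqz}{\operatorname{sqz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Rounded SqueezeFit is optimal: The computational threshold\\for label-aware dimensionality reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $n$ labeled points admit an unknown rank-$r$ orthogonal projection under which differently labeled points stay $\Delta$ apart.
We determine how many dimensions an efficient algorithm needs in order to achieve the same separation.
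A randomized rounding of the SqueezeFit semidefinite program succeeds on all such data with rank $m\geq r$ once $m\log(m/r)-m+r\geq4\log n+2$.
For $r$ up to any power of $\log n$, lowering the constant $4$ makes the task NP-hard under randomized reductions, even with two classes.
In particular, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best approximation ratio for the minimum rank is $(4+o(1))\log n/\log\log n$.
\end{abstract}

\section{Introduction}

A sensor that is built to classify signals can take far fewer linear measurements than one that is built to reconstruct them.
This is the premise of \textbf{compressive classification}, and measurement rates are known when the classes are manifolds~\cite{Davenport}, low-rank Gaussians~\cite{Reboredo} or ellipsoids~\cite{BMR}.
When the classes are only available through labeled examples, the measurements have to be computed from the data, and a good sensor is of no use unless it can be found.
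This leads to the question we address:
\begin{center}
\textit{How many measurements does classification require\\if the sensor must be designed in polynomial time?}
\end{center}

We work in the framework of McWhirter, Mixon and Villar~\cite{MMV}.
For data $\mathcal{D}=\{(x_i,y_i)\}_{i\in[n]}$ in $\R^d\times[k]$, put $\mathcal{Z}(\mathcal{D}):=\{x_i-x_j:y_i\neq y_j\}$, and call $\min_{z\in\mathcal{Z}(\mathcal{D})}\|Az\|$ the \textbf{margin} of a matrix $A$.
The most compressive sensor with margin $\Delta>0$ solves
\begin{equation}
\label{eq.rank}
\text{minimize}\quad\operatorname{rank}\Pi\quad\text{subject to}\quad
\|\Pi z\|\geq\Delta~~\forall z\in\mathcal{Z}(\mathcal{D}),\quad\Pi=\Pi^\top=\Pi^2,
\end{equation}
and \textbf{SqueezeFit} is the relaxation
\begin{equation}
\text{minimize}\quad\tr M\quad\text{subject to}\quad
z^\top Mz\geq\Delta^2~~\forall z\in\mathcal{Z}(\mathcal{D}),\quad0\preceq M\preceq I.
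\tag{$\sqz(\mathcal{D},\Delta)$}
\end{equation}
It is shown in~\cite{MMV} that SqueezeFit recovers a planted projection under two models of the data, and the first open question there asks when such \textit{projection factor recovery} is possible, computationally and information theoretically.
Outside of these models, an optimizer $M$ need not be a projection, and its rank can be much larger than its trace.
We study the computational question with no model at all:

\begin{problem}
\label{prob.main}
We are given $\Delta>0$, $\alpha\in(0,1]$, and $n$ labeled points on which some unknown orthogonal projection of rank at most $r$ has margin at least $\Delta$.
For which $m$ can one find, in polynomial time, an orthogonal projection of rank at most $m$ and margin at least $\alpha\Delta$?
\end{problem}

The main case is $\alpha=1$, where none of the margin may be given up.
The answer is expressed by
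\begin{equation}
\label{eq.h}
h(m,t):=m\log\frac{m}{t}-m+t=\int_t^m\frac{m-x}{x}\,dx,\qquad 0<t\leq m,
\end{equation}
where logarithms are natural.
We prove that Problem~\ref{prob.main} has a sharp computational threshold at
\[
h(m,\alpha^2r)=4\log n.
\]
Above the threshold, it is solved by rounding SqueezeFit, whatever the ambient dimension and the number of classes (Theorem~\ref{thm.upper}).
Below the threshold, it is NP-hard under randomized reductions for two classes, provided $r$ and $1/\alpha$ are at most polylogarithmic in $n$ (Theorem~\ref{thm.hard}).
For example, take $\alpha=1$.
If a single measurement suffices, then an efficient algorithm needs about $4\log n/\log\log n$ of them.
If $r\gg\log n$ is polylogarithmic, then it needs about $\sqrt{8r\log n}$ extra measurements.
For all larger $r$, rounding returns rank $(1+o(1))r$.
Hence, to leading order, no polynomial-time method has a better worst-case guarantee than rounded SqueezeFit at any rank, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

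Earlier rounding methods lose either margin or many dimensions.
Rank reduction by Johnson--Lindenstrauss projection~\cite{JL,SYZ} distorts the constraints and does not preserve $M\preceq I$.
Grant, Hegde and Indyk~\cite{GHI} find an orthogonal projection of rank $O(r/\delta)$ whose distortion is within a factor $1+\delta$ of the best at rank $r$, which does not preserve the margin.
The extreme point method of Tantipongpipat et al.~\cite{TSSMV} keeps every constraint, but its excess rank is the square root of the number of constraints, which here is of order $n$.
As for lower bounds, the rank-one problem is NP-hard~\cite{LSTZ,TSSMV}, and inapproximability is known for related problems: embedding general metrics in $\R^m$~\cite{MS}, completing matrices to low rank~\cite{CH}, and optimizing averaged objectives over subspaces~\cite{GRSW,Peregudin}.
We know of no earlier approximation ratio $o(n)$ for \eqref{eq.rank}, and of no superconstant hardness of approximation.

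Our rounding projects onto the span of Gaussian vectors with covariance $M(I-M)^{-1}$.
This choice inverts the approximate formula of Derezi\'nski et al.~\cite{DLLM} for the mean of a sketched projection.
We need a tail bound with the exact exponent for every $M$, and we obtain one from conic integral geometry~\cite{ALMT,MT}.
Our reduction starts from Label Cover and follows the familiar principle that a linear map either has large coordinates, which can be decoded, or else cannot tell the data from Gaussian noise~\cite{FGRW,GRSW}.
The difficulty is to retain the constant $4$, since this requires control of events of probability about $n^{-2}$ among $n^2$ dependent pairs.

Section~\ref{sec.round} analyzes the rounding, including the case of infinite classes.
Section~\ref{sec.hard} proves the matching hardness, and Section~\ref{sec.discussion} lists the questions that remain.

\section{Model-free rounding}
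\label{sec.round}

\subsection{The geometry of a violated constraint}

\begin{definition}
Let $0\preceq M\preceq I$ be nonzero, and let $m\geq\tr M$ be an integer.
Put $E_1:=\{x:Mx=x\}$, and let $E$ be the span of the eigenvectors of $M$ with eigenvalues in $(0,1)$.
Draw $m-\dim E_1$ independent centered Gaussian vectors in $E$ with covariance $M|_E(I-M|_E)^{-1}$.
The \textbf{rank-$m$ rounding} of $M$ is the orthogonal projection $\Pi$ onto the span of $E_1$ and these vectors.
\end{definition}

\begin{theorem}
\label{thm.tail}
For every $z\in\R^d$, the rank-$m$ rounding $\Pi$ of $M$ satisfies
\[
\Pr\Big(\|\Pi z\|^2<z^\top Mz\Big)
\leq2\inf_{\lambda\geq1}\Big(\lambda^{-m}\det\big(I+(\lambda-1)M\big)\Big)^{1/2}
\leq2e^{-h(m,\tr M)/2}.
\]
\end{theorem}

Note that $e^{-h(m,t)/2}$ is the Chernoff bound on the probability that a $\chi^2$ variable with $m$ degrees of freedom is below $t$.
This is what one would expect for $M=(t/d)I$ with $d$ large, and the theorem extends it to every spectrum.

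We begin with a simplification.
If $m-\dim E_1\geq\dim E$, then $\Pi\succeq M$ almost surely.
Otherwise, we restrict to $E$ and replace $m$ by $m-\dim E_1$.
This changes neither $\|\Pi z\|^2-z^\top Mz$ nor $\lambda^{-m}\det(I+(\lambda-1)M)$.
We may therefore assume
\begin{equation}
\label{eq.wlog}
0\prec M\prec I,\qquad1\leq m<d,\qquad
\operatorname{Col}(\Pi)=\operatorname{Col}\big(M^{1/2}(I-M)^{-1/2}G\big),
\end{equation}
where $G$ is $d\times m$ with independent standard Gaussian entries.

\begin{lemma}
\label{lem.witness}
Assume \eqref{eq.wlog}, and let $f$ be the unit vector in the direction of $(M-M^2)^{1/2}z$, where $z\neq0$.
If $\|\Pi z\|^2<z^\top Mz$, then $\operatorname{Null}(G^\top)$ contains a unit vector $y=sf+M^{1/2}v$ with $s\in\R$ and $\|v\|\leq1$.
\end{lemma}

\begin{proof}
Scale $z$ so that $e:=(I-M)^{1/2}z$ is a unit vector.
By hypothesis, $u:=(I-\Pi)z$ has $\|u\|>1$.
Put $w:=(I-M)^{-1/2}u$ and $y:=M^{1/2}w\neq0$.
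Since $u$ is orthogonal to $\operatorname{Col}(\Pi)$, we have $G^\top y=0$.
Furthermore, $\|w\|^2=\|y\|^2+\|u\|^2$ and $\langle w,e\rangle=\langle u,z\rangle=\|u\|^2$.
Thus $v:=w-\langle w,e\rangle e$ satisfies
\[
\|v\|^2=\|y\|^2+\|u\|^2-\|u\|^4\leq\|y\|^2.
\]
Finally, $y-M^{1/2}v$ is a multiple of $M^{1/2}e$, and hence of $f$.
Divide by $\|y\|$.
\end{proof}

The unit vectors in Lemma~\ref{lem.witness} turn out to lie in an elliptic cone.
Every closed convex cone $\mathcal{C}\subseteq\R^d$ has nonnegative \textbf{intrinsic volumes} $v_0(\mathcal{C}),\ldots,v_d(\mathcal{C})$, and we use two facts about them.
The Crofton formula (see Section~5 of~\cite{ALMT}) states that if $\mathcal{C}$ is not a subspace and $W$ is a uniformly random subspace of codimension $m$, then
\begin{equation}
\label{eq.crofton}
\Pr\big(\mathcal{C}\cap W\neq\{0\}\big)=2\big(v_{m+1}(\mathcal{C})+v_{m+3}(\mathcal{C})+\cdots\big).
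\end{equation}
Next, the projection of a vector onto $\mathcal{C}$ has norm equal to its distance from the polar cone $\mathcal{C}^\circ$, and so Proposition~4.6 in~\cite{MT} reads
\begin{equation}
\label{eq.steiner}
\sum_{j=0}^d\lambda^{j/2}v_j(\mathcal{C})
=\mathop{\E}_{g\sim\mathcal{N}(0,I)}\exp\Big(\frac{\lambda-1}{2\lambda}\operatorname{dist}(g,\mathcal{C}^\circ)^2\Big),\qquad\lambda>0.
\end{equation}

\begin{lemma}
\label{lem.cone}
Given $\mu_1,\ldots,\mu_{d-1}\in(0,1)$, consider the cone
\[
\mathcal{C}:=\Big\{(y_0,\ldots,y_{d-1}):y_0\geq\Big(\sum_{i\geq1}\frac{1-\mu_i}{\mu_i}y_i^2\Big)^{1/2}\Big\}.
\]
Then $\sum_j\lambda^{j/2}v_j(\mathcal{C})\leq\lambda^{1/2}\prod_i(1+(\lambda-1)\mu_i)^{1/2}$ for every $\lambda\geq1$.
\end{lemma}

\begin{proof}
Put $D_i:=1+(\lambda-1)\mu_i$.
Given $g=(g_0,\ldots,g_{d-1})$, define
\[
x_i:=\frac{1-\mu_i}{D_i}g_i\quad(i\geq1),\qquad
x_0:=-\Big(\sum_{i\geq1}\frac{\mu_i}{1-\mu_i}x_i^2\Big)^{1/2}.
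\]
By Cauchy--Schwarz, $x\in\mathcal{C}^\circ$, and so $\operatorname{dist}(g,\mathcal{C}^\circ)^2\leq(g_0-x_0)^2+\sum_{i\geq1}(\lambda\mu_ig_i/D_i)^2$.
Since $x_0$ does not depend on $g_0$, a Gaussian integral gives
\[
\E_{g_0}\exp\Big(\frac{\lambda-1}{2\lambda}(g_0-x_0)^2\Big)=\lambda^{1/2}\exp\Big(\frac{\lambda-1}{2}x_0^2\Big).
\]
After this integration, the coefficient of $g_i^2/2$ in the exponent of our bound on \eqref{eq.steiner} is
\[
(\lambda-1)\frac{\mu_i(1-\mu_i)+\lambda\mu_i^2}{D_i^2}=\frac{(\lambda-1)\mu_i}{D_i}=1-\frac{1}{D_i}.
\]
Integrating over $g_i$ therefore contributes the factor $D_i^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.tail}]
For the second inequality, use $\det(I+(\lambda-1)M)\leq e^{(\lambda-1)\tr M}$ and take $\lambda=m/\tr M$.
For the first, assume \eqref{eq.wlog} and $z\neq0$.
Let the rows of $Q$ form an orthonormal basis of $f^\perp$ for which $QMQ^\top=\operatorname{diag}(\mu_1,\ldots,\mu_{d-1})$, and use the coordinates $y_0=\langle y,f\rangle$ and $(y_i)_{i\geq1}=Qy$.
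The vector $y$ in Lemma~\ref{lem.witness} satisfies $Qy=QM^{1/2}v$.
Since $\operatorname{diag}(\mu_i)^{-1/2}QM^{1/2}$ has orthonormal rows,
\[
\sum_{i\geq1}\frac{y_i^2}{\mu_i}\leq\|v\|^2\leq1=y_0^2+\sum_{i\geq1}y_i^2.
\]
That is, $y$ or $-y$ lies in the cone $\mathcal{C}$ of Lemma~\ref{lem.cone}, which does not depend on $G$.
The subspace $\operatorname{Null}(G^\top)$ is uniformly random of codimension $m$, and so \eqref{eq.crofton} bounds the probability in question by
\[
2\sum_{j>m}v_j(\mathcal{C})
\leq2\lambda^{-(m+1)/2}\sum_j\lambda^{j/2}v_j(\mathcal{C})
\leq2\lambda^{-m/2}\prod_i\big(1+(\lambda-1)\mu_i\big)^{1/2}.
\]
By eigenvalue interlacing, the product is at most $\det(I+(\lambda-1)M)^{1/2}$.
\end{proof}

\subsection{Conditions for keeping the margin}

\begin{theorem}
\label{thm.upper}
In the setting of Problem~\ref{prob.main}, pick $M\in\arg\sqz(\mathcal{D},\Delta)$.
If $m\geq\alpha^2r$ and
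\[
h(m,\alpha^2r)\geq4\log n+2,
\]
then the rank-$m$ rounding of $\alpha^2M$ has margin at least $\alpha\Delta$ with probability at least $1-1/e$.
\end{theorem}

\begin{proof}
The unknown projection is feasible in $\sqz(\mathcal{D},\Delta)$, so $\tr M\leq r$, and $h(m,\alpha^2\tr M)\geq h(m,\alpha^2r)$ by \eqref{eq.h}.
Up to sign, $\mathcal{Z}(\mathcal{D})$ has at most $n^2/2$ members.
By Theorem~\ref{thm.tail} and a union bound, the failure probability is at most $n^2e^{-2\log n-1}$.
\end{proof}

The margin can be checked, so the rounding can be repeated until it succeeds.
There is no need to know $r$, since $\tr M$ can take its place.
As is customary for semidefinite programs, we suppress the exponentially small errors that come from finite precision; the hardness result below tolerates much larger ones.

Following~\cite{MMV}, one may also allow infinite classes.
The same rounding applies, with a Gaussian width in the role of $\sqrt{\log n}$.
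For a bounded set $\Omega$, write $w(\Omega):=\E\sup_{y\in\Omega}\langle g,y\rangle$ with $g\sim\mathcal{N}(0,I)$, and $w(\emptyset):=0$.

\begin{theorem}
\label{thm.infinite}
Given any $\mathcal{Z}\subseteq\R^d$, let $\mathcal{F}$ be the set of unit vectors that are multiples of $(M-M^2)^{1/2}z$ for some $z\in\mathcal{Z}$.
If $\xi\geq0$ and $m\geq1+(\sqrt{\tr M}+2w(\mathcal{F})+\xi)^2$, then with probability at least $1-e^{-\xi^2/2}$, the rank-$m$ rounding of $M$ satisfies $\|\Pi z\|^2\geq z^\top Mz$ for all $z\in\mathcal{Z}$.
\end{theorem}

\begin{proof}
The hypothesis survives subtracting $\dim E_1$ from both $m$ and $\tr M$, so we may assume \eqref{eq.wlog}.
In Lemma~\ref{lem.witness}, the triangle inequality gives $|s|\leq2$.
Thus, a violated constraint forces $\operatorname{Null}(G^\top)$ to meet the set $\Omega$ of unit vectors $sf+M^{1/2}v$ with $f\in\mathcal{F}$, $|s|\leq2$ and $\|v\|\leq1$.
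We have $w(\Omega)\leq2w(\mathcal{F})+\sqrt{\tr M}$.
By Gordon's theorem~\cite{Gordon} and Gaussian concentration, $\operatorname{Null}(G^\top)$ meets a subset $\Omega$ of the sphere with probability at most $e^{-\xi^2/2}$ whenever $\sqrt{m-1}\geq w(\Omega)+\xi$.
\end{proof}

For example, if the data lie in a union of $J$ subspaces of dimension $s$, then $\mathcal{Z}(\mathcal{D})$ lies in a union of $J^2$ subspaces of dimension at most $2s$, and $w(\mathcal{F})\leq\sqrt{2s}+2\sqrt{\log J}$ regardless of $M$.

\section{Hardness of projection factor recovery}
\label{sec.hard}

The proof of Theorem~\ref{thm.upper} forgets that the planted solution is a projection, and it applies a union bound to highly dependent pairs.
This section shows that no efficient algorithm can do better.

\begin{theorem}
\label{thm.hard}
Fix $\epsilon\in(0,1)$ and $C\geq1$.
Let the positive integers $r,m$ and the rational $\alpha\in(0,1]$ be functions of $n$ that are computable in time polynomial in $n$, and suppose that for all large $n$,
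\[
\max\{r,1/\alpha\}\leq(\log n)^C,\qquad m\geq\alpha^2r,\qquad h(m,\alpha^2r)\leq(4-\epsilon)\log n.
\]
Given $n$ rational points in two classes and a rational $\Delta>0$, it is NP-hard under randomized polynomial-time reductions to distinguish between the following:
\begin{itemize}
\item[(i)]
Some orthogonal projection of rank $r$ has margin at least $\Delta$.
\item[(ii)]
Every $A\in\R^{m\times d}$ with $\|A\|_F^2\leq m$ has margin at most $(1-(\log n)^{-C-2})\alpha\Delta$.
\end{itemize}
\end{theorem}

Every orthogonal projection of rank at most $m$ equals $A^\top A$ for some $A$ as in (ii), and it has the same margin as $A$.
An algorithm for Problem~\ref{prob.main} would therefore distinguish (i) from (ii).
In particular, the planted projection cannot be recovered efficiently from general data, even when it has rank one.

\begin{corollary}
\label{cor.ratio}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and consider randomized polynomial-time algorithms for \eqref{eq.rank}.
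\begin{itemize}
\item[(i)]
The optimal approximation ratio is $(4+o(1))\log n/\log\log n$.
\item[(ii)]
Suppose $r=r(n)$ is as in Theorem~\ref{thm.hard} and $r/\log n\to\infty$.
On data with optimal rank at most $r$, the smallest rank that can be guaranteed is $r+(1+o(1))\sqrt{8r\log n}$.
\end{itemize}
Rounded SqueezeFit attains both.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm.upper} and~\ref{thm.hard} with $\alpha=1$.
For (i), note that $h(\kappa r,r)=rh(\kappa,1)\geq h(\kappa,1)$, with equality at $r=1$, and that $h(\kappa,1)\sim\kappa\log\kappa$ as $\kappa\to\infty$.
For (ii), \eqref{eq.h} gives $\frac{(m-r)^2}{2m}\leq h(m,r)\leq\frac{(m-r)^2}{2r}$.
\end{proof}

\subsection{The reduction}

An instance of \textbf{Label Cover} of size $N$ consists of a bipartite multigraph $(U,V,\mathcal{E})$ without isolated vertices, an alphabet $\Sigma$, and a (possibly partial) map $\pi_e\colon\Sigma\to\Sigma$ for each edge, where $|\mathcal{E}|,|\Sigma|\leq N$.
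An assignment $\sigma\colon U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$, and the \textbf{value} of the instance is the largest fraction of edges that an assignment satisfies.
For every constant $\kappa>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-\kappa}$.
This is Corollary~1.4 of Dinur and Steurer~\cite{DS}, which builds on~\cite{MR}.

Given such an instance, put
\[
n:=N^{\lceil24/\epsilon\rceil},\qquad L:=\log n,\qquad K:=L^{C+1},\qquad t:=\alpha^2r,\qquad q:=\lceil n^{1-\epsilon/8}\rceil.
\]
From now on, $N$ is large, and implicit constants may depend on $\epsilon$ and $C$.
Since $m\geq e^2t$ implies $m\leq h(m,t)\leq4L$, we have
\[
K^{-2}\leq t\leq m\leq K,\qquad r\leq K.
\]
Taking $\kappa=100(C+1)+1$, we may assume that the value is either $1$ or at most $K^{-100}$.

Call each $c=(u,a)\in U\times\Sigma$ a \textbf{cell}, and let $\R^d$ consist of one block $\R^r$ per cell, so that $d\leq N^2r$.
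Put $\mu(u):=\deg(u)/|\mathcal{E}|\geq1/N$, and let $J_c\colon\R^r\to\R^d$ be $\mu(u)^{-1/2}$ times the inclusion of block $c$.
An assignment $\sigma$ determines the $r\times d$ matrix $A_\sigma x:=\sum_{u\in U}\mu(u)^{1/2}x_{(u,\sigma(u))}$.
This matrix has orthonormal rows, and
\begin{equation}
\label{eq.dictator}
A_\sigma J_{(u,a)}=\left\{\begin{array}{cl}I&\text{if }a=\sigma(u)\\0&\text{otherwise.}\end{array}\right.
\end{equation}
The data will be a union of independent random batches with the following properties:

\begin{lemma}
\label{lem.batch}
One can efficiently sample a batch of $2q$ points in $\R^d$, with $q$ in each class, such that:
\begin{itemize}
\item[(i)]
If $\sigma$ satisfies every edge, then $A_\sigma$ has margin at least $\sqrt{r}$ on the batch.
\item[(ii)]
If the value is at most $K^{-100}$, then each fixed $A\in\R^{m\times d}$ with $\|A\|_F^2\leq m$ has margin at most $\sqrt{(1-1/K)t}$ on the batch with probability at least $e^{-5\sqrt{L}}$.
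\item[(iii)]
With probability at least $1-n^{-2}$, every point in the batch has norm at most $n$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.hard}]
Draw $B:=\lfloor n/(2q)\rfloor\geq N^3/5$ independent batches.
With probability $1-o(1)$, all points have norm at most $n$.
Translate the $j$th batch by $3nj\mathbf{1}$, where $\mathbf{1}$ is the all-ones vector, and repeat a labeled point as needed to reach exactly $n$ points.
Output rational approximations of these points to within distance $n^{-2}$, along with a rational $\Delta\in[\sqrt{r}-2/n,\sqrt{r}-1/n]$.
The batches below are built from discrete and Gaussian variables by arithmetic and square roots, so this accuracy is reached in polynomial time with probability $1-o(1)$.

Suppose $\sigma$ satisfies every edge.
Since $\|A_\sigma\mathbf{1}\|\geq\sum_u\mu(u)^{1/2}\geq1$, points from different batches are at distance at least $3n-2n\geq\sqrt{r}$ under $A_\sigma$.
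By Lemma~\ref{lem.batch}(i), the projection $A_\sigma^\top A_\sigma$ then has margin at least $\sqrt{r}-2n^{-2}\geq\Delta$ on the output.

Now suppose the value is at most $K^{-100}$.
The ball $\{A:\|A\|_F^2\leq m\}$ has an $n^{-3}$-net of size at most $e^{4mdL}=\exp(N^{2+o(1)})$.
For a fixed member of this net, the event in Lemma~\ref{lem.batch}(ii) fails in every batch with probability at most $\exp(-Be^{-5\sqrt{L}})\leq\exp(-N^{3-o(1)})$.
Differences within a batch have norm at most $2n$ and are not affected by the translation.
By a union bound, it holds with probability $1-o(1)$ that every $A$ in the ball has margin at most
\[
\sqrt{(1-1/K)t}+2n^{-2}+2\sqrt{m}\,n^{-2}
\leq\Big(1-\frac{1}{2K}\Big)\alpha\sqrt{r}+\frac{1}{n}
\leq\Big(1-\frac{1}{3K}\Big)\alpha\Delta
\]
on the output.
This suffices since $3K\leq L^{C+2}$.
\end{proof}

We will prove Lemma~\ref{lem.batch} with one construction for $m\leq\epsilon L/48$ and another for $m>\epsilon L/48$.
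They share two lemmas.
For an edge $e=(u,v)$ and $b\in\Sigma$, define the \textbf{fiber} $F_{e,b}:=\{(u,a):\pi_e(a)=b\}$.
Given $A$, the \textbf{weight} of a cell is $w_c:=\|AJ_c\|_F^2$.
We say a cell is \textbf{heavy} if $w_c\geq K^{-20}$, and a fiber is heavy if it contains a heavy cell.
We say $v\in V$ is \textbf{good} if a uniformly random edge $e$ at $v$ satisfies
\begin{equation}
\label{eq.good}
\E\sum_{b\in\Sigma}\sum_{c\in F_{e,b}}w_c\leq m+1,\qquad
\max_{b\in\Sigma}\Pr(F_{e,b}\text{ is heavy})\leq K^{-30}.
\end{equation}
A random vertex of $U$ or $V$ always means an endpoint of a uniformly random edge.

\begin{lemma}
\label{lem.good}
If the value is at most $K^{-100}$ and $\|A\|_F^2\leq m$, then a random $v\in V$ is good with probability at least $1/(3K)$.
\end{lemma}

\begin{proof}
A random $u\in U$ satisfies $\E\sum_aw_{(u,a)}=\|A\|_F^2\leq m$.
By Markov's inequality, the first condition in \eqref{eq.good} holds with probability at least $1/(m+1)\geq1/(2K)$.
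Also, the number $H_u$ of heavy cells of the form $(u,a)$ satisfies $\E H_u\leq K^{21}$.
Assign to each $v$ a maximizer $b_v$ in \eqref{eq.good}, and to each $u$ a uniformly random $a$ for which $(u,a)$ is heavy (or any $a$ if there is none).
Let $\mathcal{H}$ be the event that $F_{e,b_v}$ is heavy for a random edge $e=(u,v)$.
Such an edge is satisfied with probability at least $1/H_u$, and so Cauchy--Schwarz gives
\[
\Pr(\mathcal{H})^2\leq\E\big[H_u^{-1};\mathcal{H}\big]\cdot\E H_u\leq K^{-100}\cdot K^{21}.
\]
Since $\Pr(\mathcal{H})\leq K^{-39}$ is the mean of the maximum in \eqref{eq.good}, the second condition fails with probability at most $K^{-9}$.
\end{proof}

The next lemma says when $2q$ independent points behave like $q^2$ independent pairs.
It is a form of the mutual covering lemma from information theory~\cite{EGM}.

\begin{lemma}
\label{lem.cover}
Let $X$ and $Y$ be independent, and let $X_1,\ldots,X_q$ and $Y_1,\ldots,Y_q$ be independent copies of them.
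Suppose $0\leq f\leq q^2$, that $\E f(x,Y)\leq q$ and $\E f(X,y)\leq q$ for all $x$ and $y$, and that $\E f(X,Y)\geq p$ for some $p\in(0,1]$.
Then with probability at least $p/4$, some $f(X_i,Y_j)$ is positive.
\end{lemma}

\begin{proof}
Put $S:=q^{-2}\sum_{i,j}f(X_i,Y_j)$.
In the expansion of $\E S^2$, the terms that share neither index contribute at most $(\E S)^2$.
The terms that share only $i$, only $j$, or both contribute at most $\E S$ in each case.
Hence $\Pr(S>0)\geq(\E S)^2/\E S^2\geq\E S/(\E S+3)\geq p/4$.
\end{proof}

\subsection{Few measurements}

In this regime, we store the label in a parity, as in the reductions to lattice problems in~\cite{ABSS}, and we hide it by matching moments between the classes, as in~\cite{FGRW}.
Under $A$, the classes then have nearly the same distribution, and a birthday collision destroys the margin.

\begin{proof}[Proof of Lemma~\ref{lem.batch} when $m\leq\epsilon L/48$]
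A \textit{random odd integer} is uniform on $\{\pm1\}$, and a \textit{random even integer} equals $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$.
Both have mean $0$, variance $1$, and third absolute moment at most $2$.

Draw a random $v\in V$ and two independent uniformly random edges $e_0,e_1$ at $v$.
Given these, the points are independent.
To generate a point of class $y\in\{0,1\}$, draw independent uniform $\beta_b\in\{0,1\}^r$ for $b\in\Sigma$, and put
\[
x:=\sum_{b\in\Sigma}\sum_{j\in\{0,1\}}\sum_{c\in F_{e_j,b}}J_c\,\xi_{j,c},
\qquad
\xi_{j,c}\equiv\beta_b+jy\mathbf{1}\pmod 2,
\]
where the coordinates of the $\xi_{j,c}$ are conditionally independent random integers of the indicated parities.
Then $\|x\|\leq4N^{3/2}\sqrt{r}\leq n$, which gives (iii).
If $\sigma$ satisfies every edge, then by \eqref{eq.dictator}, $A_\sigma$ retains one term for each $j$, and both have $b=\sigma(v)$.
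Thus $A_\sigma x\equiv y\mathbf{1}\pmod 2$.
The difference of two points from different classes is therefore mapped to a vector of $r$ odd integers, which gives (i).

For (ii), suppose $v$ is good.
By \eqref{eq.good}, the probability that $F_{e_0,b}$ and $F_{e_1,b}$ are both heavy for some $b$ is at most $K^{-30}(m+1)K^{20}=o(1)$.
The total weight of the terms in $x$ has mean at most $4m$.
Thus, with probability at least $1/3$, there is no such $b$ and the total weight is at most $8m$.
Fix $e_0,e_1$ with these properties.

We claim that if $g\sim\mathcal{N}(0,I_m)$ is independent of $x$, then the laws of $Ax+K^{-2}g$ in the two classes are $o(1)$ apart in total variation.
In class $1$, replace $\beta_b$ by $\beta_b+\mathbf{1}$ modulo $2$ whenever $F_{e_1,b}$ is heavy; this does not change the law of $x$.
Now every heavy term has parity $\beta_b$ in both classes.
Conditioned on the $\beta_b$, we may therefore write $Ax=\sum_i\xi_ia_i$, where the $\xi_i$ are independent scalars, the $a_i$ are columns of the matrices $AJ_c$, $\sum_i\|a_i\|^2\leq8m$, and the law of $\xi_i$ depends on the class only if $\|a_i\|\leq K^{-10}$.
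For any Borel set $S$, the function $\zeta\mapsto\Pr(\zeta+K^{-2}g\in S)$ has third derivative along $a$ bounded in absolute value by $\sqrt{6}K^6\|a\|^3$.
Following Lindeberg, we exchange the $\xi_i$ one at a time.
Since the first two moments agree, Taylor's theorem shows that each exchange alters $\Pr(Ax+K^{-2}g\in S)$ by at most $2K^6\|a_i\|^3$.
The total is at most $16mK^{-4}=o(1)$, as claimed.

Tile $\R^m$ by cubes of diameter $\sqrt{t}/4$, and keep those that meet the ball of radius $10\sqrt{m}$ about the origin.
They lie in a ball of radius $11\sqrt{m}$, whose volume is at most $11^m(2\pi e)^{m/2}$.
Their number is therefore at most $R:=(e^{11}m/t)^{m/2}$, and
\[
2\log R\leq h(m,t)+12m\leq(4-3\epsilon/4)L,\qquad\text{so that}\qquad4R\leq q^2.
\]
Say $(x,g)$ \textit{lands} in a cube $S$ if $Ax+K^{-2}g\in S$ and $\|K^{-2}g\|\leq\sqrt{t}/8$, and let $p_y(S)$ be the probability of this event in class $y$.
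By Markov's inequality, the condition on $g$ fails with probability at most $64/K$, and $\|Ax+K^{-2}g\|>10\sqrt{m}$ with probability at most $9/100$.
The claim then gives $\sum_S\min\{p_0(S),p_1(S)\}\geq1/2$.
Discard the cubes for which this minimum is below $1/(4R)$; the sum remains at least $1/4$.

Let $X$ and $Y$ be independent draws of $(x,g)$ from the two classes.
Put $f(X,Y):=1/\max\{p_0(S),p_1(S)\}$ if both land in the same remaining cube $S$, and $f(X,Y):=0$ otherwise.
Then $f\leq4R\leq q^2$, the expectation of $f$ over either argument is at most $1$, and $\E f\geq1/4$.
By Lemma~\ref{lem.cover}, with probability at least $1/16$, two points of different classes land in the same cube, in which case the margin of $A$ is at most $\sqrt{t}/2$.
Along with Lemma~\ref{lem.good}, the overall probability is at least $1/(144K)\geq e^{-5\sqrt{L}}$.
\end{proof}

\subsection{Many measurements}

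The above count of cubes wastes a constant factor in $t$, which we cannot afford once $m$ is comparable to $\log n$.
We instead arrange for the planted image of each difference to have norm at least $\sqrt{r}$, and typically almost exactly $\sqrt{r}$.
Under any fixed $A$, the differences will still have the lower tail of a Gaussian vector, as we show by a change of measure.

\begin{proof}[Proof of Lemma~\ref{lem.batch} when $m>\epsilon L/48$]
The function $\phi(\tau):=\frac12(-\log(1-\tau)-\tau)$ is convex and increasing on $[0,1)$, with $\phi(0)=0$ and $\phi(\tau)\geq\tau^2/4$.
Define $\tau$, $\rho$ and $s$ by
\[
m\phi(\tau)=(2-3\epsilon/8)L,\qquad\rho:=(1-\tau)m,\qquad s:=\sqrt{mL}.
\]
Then $\tau m\leq3s$.
Since $\phi(\tau)\leq96/\epsilon$, we also have $1-\tau\geq c_1$ for some constant $c_1>0$.
Next, $h(m,\rho)=2m\phi(\tau)\geq h(m,t)+\epsilon L/4$, and so \eqref{eq.h} gives $\rho<t$ and $\epsilon L/4\leq(t-\rho)\tau/(1-\tau)$.
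With $c_2:=\epsilon c_1/12$, we conclude
\begin{equation}
\label{eq.room}
t\geq\rho+c_2s,\qquad r\geq t\geq c_1m.
\end{equation}
In particular, $r$ and $s$ tend to infinity.

Draw a random $v\in V$ and, independently for each $b\in\Sigma$, a uniformly random edge $e_b$ at $v$.
Let $\mathcal{J}$ be the disjoint union of the fibers $F_{e_b,b}$, in which repeated cells count as distinct members.
Split $\mathcal{J}$ into $\mathcal{J}_0$ and $\mathcal{J}_1$ by independent fair coins.
Given these choices, the points are independent, and a point of class $y$ is
\[
x:=(-1)^y\sum_{c\in\mathcal{J}_y}J_c\theta_c,\qquad
\theta_c:=g_c+\big(r-\|g_c\|^2\big)_+^{1/2}\,\omega_c.
\]
Here, the pairs $(g_c,\omega_c)$ are independent, $g_c\sim\mathcal{N}(0,I_r)$, and $\omega_c$ is a uniformly random unit vector orthogonal to $g_c$.
Thus $\|\theta_c\|^2=\max\{\|g_c\|^2,r\}$.
With probability at least $1-n^{-2}$, all Gaussian coordinates in the batch are at most $L$ in absolute value, and then $\|x\|\leq N^{5/2}L\sqrt{r}\leq n$, which gives (iii).
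A point of class $0$ minus a point of class $1$ has the form $z=\sum_{c\in\mathcal{J}}J_c\theta_c$.
If $\sigma$ satisfies every edge, then $F_{e_b,b}$ contains a cell of the form $(u,\sigma(u))$ precisely when $b=\sigma(v)$.
By \eqref{eq.dictator}, $A_\sigma z$ then equals a single $\theta_c$, which gives (i).
We prove (ii) in three steps.

\textbf{Spreading the weight.}
Suppose $v$ is good, and let $p_b$ be the probability that $F_{e_b,b}$ contains a cell of weight greater than $m/\sqrt{L}$.
Such a cell is heavy, so \eqref{eq.good} gives $p_b\leq K^{-30}$, as well as $\sum_bp_b\leq2\sqrt{L}$.
Hence $\mathcal{J}$ contains no such cell with probability $\prod_b(1-p_b)\geq e^{-4\sqrt{L}}$.
Conditioned on this event, the total weight of $\mathcal{J}$ has mean at most $(m+1)/(1-K^{-30})\leq m+2$, by the independence of the $e_b$.
With conditional probability at least $1/(m+3)$, we therefore have
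\[
\max_{c\in\mathcal{J}}w_c\leq m/\sqrt{L},\qquad\sum_{c\in\mathcal{J}}w_c\leq m+3.
\]
Write $T:=[AJ_c]_{c\in\mathcal{J}}$, so that $Az=T\theta$.
Let $P$ be the orthogonal projection onto the span of the eigenvectors of $T^\top T$ with eigenvalue at least $L^{-1/4}$, and let $\ell_c$ be the trace of its diagonal block indexed by $c$.
Since $T$ has $m$ rows and $P\preceq L^{1/4}T^\top T$,
\[
\sum_{c\in\mathcal{J}}\ell_c\leq m,\qquad\ell_c\leq mL^{-1/4}.
\]
Let $P_y$ be the principal submatrix of $P$ indexed by $\mathcal{J}_y$.
Over the fair coins, $\tr P_0$ has mean $\frac12\tr P$ and variance $\frac14\sum_c\ell_c^2\leq\frac14m^2L^{-1/4}$.
By Chebyshev's inequality, with probability at least $3/4$,
\begin{equation}
\label{eq.balanced}
\tr P_y\leq\big(\tfrac12+L^{-1/8}\big)m\qquad\text{for both }y\in\{0,1\}.
\end{equation}
Fix $\mathcal{J}_0$ and $\mathcal{J}_1$ with all of these properties.

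\textbf{Changing the measure.}
Let $\nu$ be the law of $(g,\omega)$ in which $g=(g_c)_{c\in\mathcal{J}}\sim\mathcal{N}(0,I-\tau P)$, while $\omega$ has the same conditional law given $g$ as before.
Then
\[
\E_\nu\|Tg\|^2=(1-\tau)\|T\|_F^2+\tau\tr\big(T^\top T(I-P)\big)\leq\rho+3+\tau mL^{-1/4}=\rho+o(s).
\]
Given $g$, the $\omega_c$ are independent with mean zero and covariance at most $I/(r-1)$.
Under $\nu$, the variable $\|g_c\|^2$ has mean $r-\tau\ell_c$ and variance at most $2r$.
Using \eqref{eq.room}, it follows that
\[
\E_\nu\|T\theta\|^2-\E_\nu\|Tg\|^2
\leq\sum_{c\in\mathcal{J}}\frac{w_c}{r-1}\E_\nu\big(r-\|g_c\|^2\big)_+
\leq\frac{m+3}{r-1}\Big(\tau mL^{-1/4}+\sqrt{2r}\Big)=o(s).
\]
Thus $\E_\nu\|T\theta\|^2\leq\rho+o(s)\leq t-2$, and Markov's inequality gives
\begin{equation}
\label{eq.short}
\nu\big(\|T\theta\|^2\leq t-1\big)\geq\frac{1}{t-1}\geq\frac1K.
\end{equation}

\textbf{Finding a close pair.}
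Put $X:=(g_c,\omega_c)_{c\in\mathcal{J}_0}$ and $Y:=(g_c,\omega_c)_{c\in\mathcal{J}_1}$, which are independent under the original law.
With respect to that law, let $\psi$ be the density of $\nu$, and let $\psi_0(X)$ and $\psi_1(Y)$ be the densities of its marginals.
These are the densities $\psi_H$ of $\mathcal{N}(0,I-H)$ with respect to $\mathcal{N}(0,I)$ for $H=\tau P$, $\tau P_0$ and $\tau P_1$, respectively.
If $H$ has eigenvalues $\eta_i$, then under $\mathcal{N}(0,I-H)$,
\[
\log\psi_H=D_H+\frac12\sum_i\eta_i(1-\gamma_i^2),\qquad D_H:=\sum_i\phi(\eta_i)\geq\frac14\sum_i\eta_i^2,
\]
where the $\gamma_i$ are independent standard Gaussians.
Since $\E e^{a(1-\gamma_i^2)/2}=e^{a/2}(1+a)^{-1/2}\leq e^{a^2/4}$ for $a\geq0$, the Chernoff bound gives
\begin{equation}
\label{eq.density}
\nu\big(\log\psi_H>D_H+\xi\big)\leq e^{-\xi^2/(8L)}\qquad\text{whenever }D_H\leq2L\text{ and }\xi\geq0.
\end{equation}
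By convexity, $\phi(\tau a)\leq a\phi(\tau)$ for $a\in[0,1]$.
Combining with \eqref{eq.balanced}, we get
\begin{align*}
D_{\tau P}&\leq m\phi(\tau)\leq2\log q-\epsilon L/20,\\
D_{\tau P_y}&\leq\phi(\tau)\tr P_y\leq\big(1-3\epsilon/16+o(1)\big)L\leq\log q-\epsilon L/20.
\end{align*}
For $\xi=\epsilon L/20$, the bound in \eqref{eq.density} is $n^{-\epsilon^2/3200}=o(1/K)$.
By \eqref{eq.short}, the event
\[
\mathcal{G}:=\big\{\|T\theta\|^2\leq t-1,~\psi\leq q^2,~\psi_0\leq q,~\psi_1\leq q\big\}
\]
then has $\nu(\mathcal{G})\geq1/(2K)$.
We apply Lemma~\ref{lem.cover} to $f:=\psi\mathbf{1}_\mathcal{G}$ under the original law.
Indeed, $f\leq q^2$ and $\E f=\nu(\mathcal{G})$, while $\E f(x,Y)\leq\psi_0(x)\mathbf{1}_{\{\psi_0(x)\leq q\}}\leq q$, and likewise in the other argument.
With probability at least $1/(8K)$, the batch therefore has a difference $z$ with $\|Az\|^2\leq t-1\leq(1-1/K)t$.
Along with Lemma~\ref{lem.good}, the overall probability is at least
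\[
\frac{1}{3K}\cdot e^{-4\sqrt{L}}\cdot\frac{1}{m+3}\cdot\frac34\cdot\frac{1}{8K}\geq e^{-5\sqrt{L}}.\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec.discussion}

We located the computational threshold for separating labeled data by an orthogonal projection, and we showed that SqueezeFit reaches it after a single Gaussian rounding step.
Several questions remain.

First, Theorem~\ref{thm.hard} is limited to polylogarithmic $r$ and $1/\alpha$, since it uses Label Cover with polylogarithmic soundness.
For $\alpha=1$, this only leaves the second-order term open when $r$ is larger.
What is that term when $r$ is a power of $n$?
The reduction also relies on a union bound over a net, and we do not know whether the same threshold follows from $\mathsf{P}\neq\mathsf{NP}$ alone.

Second, the lower bound concerns the worst case, and the recovery theorems in~\cite{MMV} show that structured data can be easier.
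The determinant in Theorem~\ref{thm.tail} adapts to such data.
For instance, eigenvalues equal to $1$ cost exactly one measurement each.
It would be interesting to determine the spectrum of the SqueezeFit optimizer for random data below the exact recovery regime, since this would translate directly into measurement rates.

Finally, Theorem~\ref{thm.upper} guarantees a margin on the given data and says nothing about unseen points.
Theorem~\ref{thm.infinite} shows that rounding preserves whatever separation $M$ provides on the underlying classes, as long as the relevant Gaussian width is small.
How many labeled examples does SqueezeFit need in order to provide that separation?

\end{document}
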